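\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\overline{W}}

\begin{document}

\title{A Short Proof of Convergence for\\Distributed Learning of Collective Wisdom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group that averages unbiased, uncorrelated guesses is most accurate when its members are suitably susceptible to each other's influence. Bakovi\'c, Como, Fagnani, Proskurnikov and Tegling proposed a distributed rule for learning these susceptibilities in the Abelson model. They proved that it converges to an optimal profile from every positive initial condition, provided that the social and learning networks are strongly connected and the latter has a self-loop at every node. Their proof relies on three general theorems on nonlinear consensus. We give a short, self-contained proof under the same assumptions. It follows one extremal agent slightly backward in time, once to confine the solution and once to identify its limit. Only elementary calculus and the basic existence, uniqueness and continuation theorem for differential equations are needed.
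\end{abstract}

\section{Introduction}

A crowd can estimate an unknown quantity better than most of its members, as Galton observed at a weight-judging competition~\cite{Galton}. Whether this advantage survives a discussion depends on who listens to whom. Both theory~\cite{Golub} and experiments~\cite{Becker} show that a few influential individuals can pull the group toward their own errors. It is therefore natural to ask whether people can repair the imbalance by adjusting how readily they yield to others. This question is treated as a game for the French-DeGroot model in~\cite{Como}, and as a bias minimization problem for the Friedkin-Johnsen model in~\cite{Tian}. For Abelson's model~\cite{Abelson}, Bakovi\'c et al.~\cite{Bakovic} let each agent descend the variance of an estimate formed in her own neighborhood. Their main theorem says that, on strongly connected networks in which each learner also sees her own parameters, these local adjustments lead to a global optimum.

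The proof in~\cite{Bakovic} rewrites the learning rule as a nonlinear averaging system. It then quotes Theorems~3.6--3.8 of Lin, Francis and Maggiore~\cite{Lin07} for invariance, stability and agreement. The work is thus done by a theory of switching systems with vector states, built on nonsmooth analysis. Other established routes to consensus are also available. Moreau~\cite{Moreau} contracts the range of the states by an induction that carries an estimate through the graph. An earlier paper of Lin et al.~\cite{Lin05} combines nonsmooth analysis with the invariance principle. Closest to our argument is the proof of Theorem~7 by Wei et al.~\cite{Wei}, for a related class of protocols. It selects a maximal agent with a lower neighbor, shows through generalized gradients that the maximum decreases, and concludes by a nonsmooth invariance principle.

\subsection{Contributions and paper outline}

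We prove the main theorem of~\cite{Bakovic}, at full strength, without any consensus theorem. The proof never differentiates a maximum, and it needs no invariance principle, no stability argument and no induction over the graph. Connectivity is used only to find one link. The reason is that a single falling agent who holds the maximum shows that the maximum was higher a moment earlier. This observation gives both confinement and convergence.

The ingredients have precedents. The change of variables is that of~\cite{Bakovic}, and the choice of the agent appears in~\cite{Wei}. The first step of our proof is the classical parabolic maximum principle, whose version for the heat equation on graphs can be found in~\cite{Woj,Weber}. The second step uses a bounded second derivative in the manner of Barbalat's lemma~\cite{Khalil}. Our contribution is to combine these into a complete elementary proof. We do not recover the greater generality of~\cite{Lin07,Moreau,Wei}.

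Section~\ref{sec:model} recalls the model and states the theorem, and Section~\ref{sec:analysis} contains its entire proof. Section~\ref{sec:num} works out a small example, and Section~\ref{sec:conc} concludes.

\section{Problem setup}\label{sec:model}

\subsection{Notation}

Let $\mc V=\{1,\dots,n\}$, and let all sums range over $\mc V$. We write $\mc Z=(0,\infty)^n$ for the positive orthant and $\one$ for the all-ones vector. Multiples of $\one$ are called consensus vectors. The largest and smallest entries of a vector $\mathbf p$ are $\max\mathbf p$ and $\min\mathbf p$. The directed graph of a nonnegative $n\times n$ matrix has a link $(i,j)$ exactly when the $(i,j)$ entry is positive.

\subsection{The Model}

The setting and the three results of this section come from~\cite{Bakovic}. The agents in $\mc V$ influence one another over the graph $\mc G$ of a nonnegative matrix $W$.

\begin{assumption}\label{asm:G}
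$\mc G$ is strongly connected.
\end{assumption}

The centrality vector $\mu$ is then the unique vector in $\mc Z$ whose entries sum to one and satisfy $\sum_i\mu_iW_{ij}=\mu_j\sum_kW_{jk}$ for all $j$; see~\cite{Bullo}. Agent $i$ starts with a guess $x_i(0)=\theta+\xi_i$ of a number $\theta$. The errors $\xi_i$ are uncorrelated, with mean zero and variances $\sigma_i^2\in(0,\infty)$. Given a susceptibility profile $\mathbf z\in\mc Z$, the opinions follow
\begin{equation}\label{eq:abelson}
\dot x_i=z_i\sum_jW_{ij}(x_j-x_i).
\end{equation}
Define
\[
\mc Z^*:=\{\alpha(\mu_1\sigma_1^2,\dots,\mu_n\sigma_n^2)^\top:\alpha>0\}.
\]
The next statement explains why this set is called optimal. It plays no part in the convergence proof and is verified in the Appendix.

\begin{proposition}\label{prop:opt}
Under Assumption~\ref{asm:G}, for each $\mathbf z\in\mc Z$ the opinions in~\eqref{eq:abelson} tend to a common value with mean $\theta$ and variance
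\[
v(\mathbf z)=\Big(\sum_j\frac{\mu_j}{z_j}\Big)^{-2}\sum_k\frac{\mu_k^2\sigma_k^2}{z_k^2}.
\]
The minimum of $v$ over $\mc Z$ is $(\sum_k\sigma_k^{-2})^{-1}$, and it is attained exactly on $\mc Z^*$.
\end{proposition}

Learning takes place over the graph $\overline{\mc G}$ of a second nonnegative matrix $\bW$. Neither matrix has to be symmetric.

\begin{assumption}\label{asm:Gbar}
$\overline{\mc G}$ is strongly connected, and $\bW_{ii}>0$ for all $i\in\mc V$.
\end{assumption}

Each agent descends a local version of $v$:
\begin{subequations}\label{eq:z}
\begin{align}
\dot z_i&=-\frac{\partial u_i}{\partial z_i}(\mathbf z),\\
u_i(\mathbf z)&=\Big(\sum_j\bW_{ij}\frac{\mu_j}{z_j}\Big)^{-2}\sum_k\bW_{ik}\frac{\mu_k^2\sigma_k^2}{z_k^2}.
\end{align}
\end{subequations}

\begin{proposition}\label{prop:eq}
Under Assumptions~\ref{asm:G} and~\ref{asm:Gbar}, a profile in $\mc Z$ is an equilibrium of~\eqref{eq:z} if and only if it lies in $\mc Z^*$.
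\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:G} and~\ref{asm:Gbar} hold, and let $\mathbf z(0)\in\mc Z$. Then~\eqref{eq:z} has a unique solution. It is defined and stays in $\mc Z$ for all $t\ge0$, and it tends to a point of $\mc Z^*$ as $t\to\infty$.
\end{theorem}

\section{Analysis}\label{sec:analysis}

We quote one textbook result~\cite[Ch.~2]{Teschl}. For a $C^1$ vector field on an open set, exactly one maximal solution passes through each point at a given time. If this solution stays in a compact subset of the open set as time increases, then it exists for all later times.

\subsection*{The learning dynamics as an averaging system}

As in~\cite{Bakovic}, set $y_i:=\mu_i\sigma_i^2/z_i$. This is a diffeomorphism of $\mc Z$ onto itself, and it maps $\mc Z^*$ onto the set of positive consensus vectors. Write $u_i=A_i/B_i^2$, where
\[
A_i=\sum_j\bW_{ij}\frac{\mu_j^2\sigma_j^2}{z_j^2}=\sum_j\bW_{ij}\frac{\mu_j}{z_j}y_j,\quad
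B_i=\sum_j\bW_{ij}\frac{\mu_j}{z_j}.
\]
Since $\partial B_i/\partial z_i=-\bW_{ii}\mu_i/z_i^2$ and $\partial A_i/\partial z_i=2y_i\,\partial B_i/\partial z_i$, the quotient rule gives
\[
\frac{\partial u_i}{\partial z_i}=\frac{2\bW_{ii}\mu_i}{z_i^2B_i^3}\,(A_i-y_iB_i).
\]
Also $\dot y_i=-(y_i/z_i)\dot z_i$. Hence~\eqref{eq:z} is equivalent to
\begin{equation}\label{eq:y}
\dot y_i=f_i(\mathbf y):=\sum_jm_{ij}(\mathbf y)\,(y_j-y_i),
\end{equation}
where, with $\mathbf z$ regarded as a function of $\mathbf y$,
\[
m_{ij}=\frac{2\bW_{ii}\mu_iy_i}{z_i^3B_i^3}\,\bW_{ij}\frac{\mu_j}{z_j}.
\]
All we need is that the weights $m_{ij}$ are smooth on $\mc Z$, positive on the links of $\overline{\mc G}$, and zero otherwise.

\begin{lemma}\label{lem:sign}
If $\mathbf p\in\mc Z$ is not a consensus vector, then some agent $i$ has $p_i=\max\mathbf p$ and $f_i(\mathbf p)<0$. Likewise, some agent $l$ has $p_l=\min\mathbf p$ and $f_l(\mathbf p)>0$.
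\end{lemma}

\begin{proof}
The agents attaining $\max\mathbf p$ form a nonempty proper subset of $\mc V$. By strong connectivity, some link $(i,j)$ of $\overline{\mc G}$ leaves this subset. No term of the sum $f_i(\mathbf p)$ is positive, and the $j$th term is negative. The case of the minimum is symmetric.
\end{proof}

\subsection*{The proof of Proposition~\ref{prop:eq}}

By~\eqref{eq:y}, $f$ vanishes at the positive consensus vectors. By Lemma~\ref{lem:sign}, it vanishes nowhere else in $\mc Z$.\hfill$\square$

\subsection*{The proof of Theorem~\ref{thm:main}}

Let $\mathbf y:[0,T)\to\mc Z$ be the unique maximal solution of~\eqref{eq:y} with the given initial value. If it ever equals a consensus vector, then it is constant by uniqueness, and we are done. Assume that it never does.

\smallskip
\emph{Step 1: confinement.} Fix $0\le a<b<T$, and let $t$ be any point of $[a,b]$ at which the continuous function $\max\mathbf y(\cdot)$ is largest. Lemma~\ref{lem:sign} gives an agent $i$ with $y_i(t)=\max\mathbf y(t)$ and $\dot y_i(t)<0$. If $t>a$, then $y_i(t-h)>\max\mathbf y(t)$ for small $h>0$, contrary to the choice of $t$. So $t=a$, and $\max\mathbf y(b)<\max\mathbf y(a)$.

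Thus $\max\mathbf y(\cdot)$ strictly decreases and, symmetrically, $\min\mathbf y(\cdot)$ strictly increases. The solution stays in the compact box
\[
K:=[\min\mathbf y(0),\max\mathbf y(0)]^n\subset\mc Z,
\]
and therefore $T=\infty$.

\smallskip
\emph{Step 2: convergence.} Let $\zeta:=\lim_{t\to\infty}\max\mathbf y(t)$. Choose times $t_k\to\infty$ such that $\mathbf y(t_k)$ tends to some $\mathbf p\in K$. Then $\max\mathbf p=\zeta$. Since $K$ is compact, the entries of $\ddot{\mathbf y}=Df(\mathbf y)f(\mathbf y)$ are bounded in absolute value by a constant $2C$. Take any $i$ with $p_i=\zeta$ and any $h>0$. For $t_k\ge h$, Taylor's formula gives
\begin{align*}
\max\mathbf y(t_k-h)&\ge y_i(t_k-h)\\
&\ge y_i(t_k)-hf_i(\mathbf y(t_k))-Ch^2.
\end{align*}
Letting $k\to\infty$, we obtain $\zeta\ge\zeta-hf_i(\mathbf p)-Ch^2$, that is, $f_i(\mathbf p)\ge-Ch$. As $h$ is arbitrary, $f_i(\mathbf p)\ge0$ for every $i$ attaining $\max\mathbf p$. Lemma~\ref{lem:sign} now forces $\mathbf p=\zeta\one$, and $\zeta>0$ because $\mathbf p\in K$.

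The monotone function $\min\mathbf y(\cdot)$ tends to $\zeta$ along $t_k$, and hence as $t\to\infty$. So does $\max\mathbf y(\cdot)$, and thus $\mathbf y(t)\to\zeta\one$. In the original variables, $z_i(t)\to\mu_i\sigma_i^2/\zeta$ for all $i$, and this limit profile lies in $\mc Z^*$.\hfill$\square$

\begin{remark}\label{rem:bounds}
If $\mathbf z(0)\notin\mc Z^*$, the strict monotonicity in Step~1 gives $\min\mathbf y(0)<\zeta<\max\mathbf y(0)$. This is a strict form of the estimate noted in~\cite{Bakovic}.
\end{remark}

\section{Numerical Example}\label{sec:num}

An exact computation with three agents shows why it helps to look backward. Let $\mc G$ be complete, and let $\overline{\mc G}$ consist of the links $(1,2)$, $(2,3)$, $(3,1)$ and the self-loops. Give all links unit weight and take $\sigma_i^2=3$. Then $\mu_i=1/3$ and $y_i=1/z_i$. With indices taken modulo three, \eqref{eq:y} reads
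\[
\dot y_i=\frac{6y_i^4y_{i+1}}{(y_i+y_{i+1})^3}\,(y_{i+1}-y_i).
\]
At $\mathbf y(0)=(2,2,1)^\top$ the velocity is $(0,-32/9,4/9)^\top$.

Forward in time, the maximum is governed to first order by agent~1, who is momentarily at rest. Its right derivative is zero although the agents disagree, so an argument based on that derivative needs an extra step to rule out stalling. Backward in time, the maximum is governed by agent~2, the one selected by Lemma~\ref{lem:sign}, and its left derivative is $-32/9$.

By Theorem~\ref{thm:main} and Remark~\ref{rem:bounds}, $\mathbf y(t)\to\zeta\one$ for some $\zeta\in(1,2)$. The variance $v$ starts at $27/25$ and tends to its optimal value $1$.

\section{Conclusions}\label{sec:conc}

We have reduced the convergence theorem of~\cite{Bakovic} to one sign property of the learning rule, which is applied at a finite time and then at a limit point. The proof depends only on the smoothness and signs of the weights in~\eqref{eq:y}. It therefore remains valid if each agent multiplies her gradient by her own smooth, positive learning rate $\gamma_i(\mathbf z)$.

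The argument gives no rate of convergence and no formula for the selected point of $\mc Z^*$. It also leaves untouched the case of correlated errors, raised in~\cite{Bakovic}, where the costs change and the sign property would have to be examined anew.

\appendix

\subsection{Proof of Proposition~\ref{prop:opt}}

System~\eqref{eq:abelson} has the form~\eqref{eq:y}, with the constant weights $z_iW_{ij}$ on the strongly connected graph $\mc G$. Adding the same constant to all opinions preserves the equations and makes the initial opinions positive. Lemma~\ref{lem:sign} and Steps~1 and~2 then apply unchanged, so the opinions tend to a common value.

Put $\nu_k:=(\mu_k/z_k)/\sum_j(\mu_j/z_j)$. By the definition of $\mu$, the weighted mean $\sum_k\nu_kx_k(t)$ is constant in time. The common limit is therefore $\theta+\sum_k\nu_k\xi_k$, which has mean $\theta$ and variance $\sum_k\nu_k^2\sigma_k^2=v(\mathbf z)$.

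Finally, let $s:=\sum_k\sigma_k^{-2}$. Since $\sum_k\nu_k=1$,
\[
v(\mathbf z)-\frac1s=\sum_k\sigma_k^2\Big(\nu_k-\frac1{s\sigma_k^2}\Big)^2\ge0.
\]
Equality holds exactly when $\nu_k\sigma_k^2$ does not depend on $k$, that is, when $\mathbf z\in\mc Z^*$.\hfill$\square$

\end{document}
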